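# A Short Convergence Proof for Stochastic Generative Optimization with POLCA

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can tune a program by revising it repeatedly, but noisy evaluations hide which candidate deserves the next revision. Ren, Nie, Xie and Cheng (2026) proposed POLCA for this problem. Their main theorem bounds the expected number of suboptimal selections in $n$ iterations by $O\big((B/(\gamma\delta_0)+\sigma^2N_\varepsilon/\gamma^2)\log n\big)$. We prove this theorem with one union bound and one telescoping sum, by following the best true reward in memory. The argument needs no partition of the reward range and no stopping times, and it removes the factor $\log n$ from the first term. We also make explicit two conventions on which the theorem depends, and show that it fails without either.

## 1 Introduction

In generative optimization, a language model reads feedback on a prompt or a piece of code and writes a new version. When evaluation is noisy, the search must both discover good programs and recognize the ones it already has. POLCA (Ren et al., 2026) keeps a memory of well-separated programs and re-evaluates the promising ones. Its main guarantee, Theorem 1 of that paper, says that selection by upper confidence bound (UCB) spends only logarithmically many iterations on suboptimal programs.

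The only proof we know of is the original one. It cuts the reward range into bands of width $\gamma/2$, and introduces a stopping time for each band and another for each program. For each program it then controls three events, concerning that program's estimate, the arrival of a better rival, and the rival's estimate. The resulting conditional expectations are summed over programs and bands.

In this work, we avoid waiting for a rival, and compare each selected program with the best one *already in memory*. If UCB selects a program that has been evaluated often, that program is almost as good as the best one. Improving it therefore raises the best reward in memory by a fixed amount. This reward is bounded and never falls, so such selections of suboptimal programs must be few.

The complete proof is in Appendices A.1–A.3. Its only external ingredient is the Chernoff bound for sub-Gaussian averages.

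## 2 Problem Setup

**Problem Formulation.** We use the model of Ren et al. (2026, Section 4). Each program $\theta\in\Theta$ has an unknown reward $\mu(\theta)\in[0,B]$. An evaluation of $\theta$ returns a fresh independent score $r$, possibly with feedback, from a distribution that depends on $\theta$. Scores are $\sigma^2$-sub-Gaussian:
$$\mathbb E\,e^{\lambda(r-\mu(\theta))}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
Given observations $\mathcal C_\theta$ of a program $\theta$, an optimizer draws a proposal from a distribution $\Pi(\cdot\mid\mathcal C_\theta)$.

**Objective.** Fix $\gamma>0$ and a horizon $n\ge2$, and call $\theta$ *suboptimal* if $\mu(\theta)\le B-\gamma$. Writing $\theta_t$ for the program selected in iteration $t$, we want to bound the expectation of
$$S_n=\sum_{t=1}^n\mathbf 1\{\mu(\theta_t)\le B-\gamma\}.$$

## 3 Algorithm

Let $\Theta_t$ be the memory after iteration $t$, and let $T_\theta(t)$ be the number of scores of $\theta$ seen by then. Write $\widehat\mu_{\theta,s}$ for the average of the first $s$ scores of $\theta$. The priority of a stored program is
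$$\mathrm{UCB}_\theta(t)=\widehat\mu_{\theta,T_\theta(t)}+w_{T_\theta(t)},\qquad w_s=2\sigma\sqrt{\frac{\log n}{s}}.\tag{1}$$

The version of POLCA analyzed by Ren et al. starts from $\Theta_0=\{\theta_0\}$. We evaluate $\theta_0$ once so that its priority is defined. Iteration $t=1,\dots,n$ has three steps.

1. **Select** a maximizer $\theta_t$ of $\mathrm{UCB}_\theta(t-1)$ over $\Theta_{t-1}$, and evaluate it.
2. **Propose** $\theta'_t\sim\Pi(\cdot\mid\mathcal C_{\theta_t})$.
3. **Filter.** If $\theta'_t$ has embedding distance greater than $\varepsilon$ from every stored program, store it and evaluate it once. Otherwise discard it.

**Memory.** As in the original paper, $N_\varepsilon$ is a deterministic bound on $|\Theta_n|$, supplied by the filter. Stored programs are never removed, so the best reward in memory,
$$M_t=\max_{\theta\in\Theta_t}\mu(\theta),$$
satisfies $0\le M_0\le M_1\le\dots\le M_n\le B$. The algorithm does not observe $M_t$.

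## 4 Theoretical Analysis

Let $\mathcal H_t$ be the history up to and including the choice of $\theta_t$. Ren et al. assume that, for some $\delta_0\in(0,1)$,
$$\mathbb P\big[\mu(\theta'_t)>\mu(\theta_t)+\gamma\mid\mathcal H_t\big]\ge\delta_0\quad\text{whenever $\theta_t$ is suboptimal.}\tag{2}$$
Their proof also takes the improvement to be stored: in their Appendix A.2, on the event $G_2$, it competes for selection as soon as it is proposed. We need only the following consequence.

**Assumption 1 (Improvement in memory).** Whenever $\theta_t$ is suboptimal,
$$\mathbb P\big[M_t\ge\mu(\theta_t)+\gamma\mid\mathcal H_t\big]\ge\delta_0 .$$

This follows from (2) if improvements pass the filter. It also follows if $\delta_0$ is read as the probability of an *accepted* improvement. It asks nothing of the optimizer when the memory already holds a good enough program.

**Theorem 1.** *Under Assumption 1, POLCA with priority (1) satisfies*
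$$\mathbb E[S_n]\le\frac{4B}{\gamma\delta_0}+\frac{64\sigma^2N_\varepsilon}{\gamma^2}\Big(\log n+\frac4n\Big).\tag{3}$$
*If $\sigma=0$, then $\mathbb E[S_n]\le B/(\gamma\delta_0)$.*

The proof is in Appendix A. The first term of (3) pays for raising $M_t$, and the second pays for estimating the rewards of stored programs. Since $\log n>2/3$, inequality (3) gives
$$\mathbb E[S_n]\le C\Big(\frac{B}{2\gamma\delta_0}+\frac{64\sigma^2N_\varepsilon}{\gamma^2}\Big)\log n\tag{4}$$
with $C=12$, for every $\sigma\ge0$ and $n\ge2$. This is the main theorem of Ren et al., including its deterministic case. One can take $C=1$ once $\log n\ge9$ (Appendix A.4). For comparison, the original proof ends with the explicit bound
$$\frac{4B\log n}{\gamma\delta_0}+\frac{64\sigma^2N_\varepsilon\log n}{\gamma^2}+3N_\varepsilon .$$

Our formulation fixes two points in the original statement. In each case the other reading makes the statement false.

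**Improvements must reach the memory.** Condition (2) alone does not give (4). Take $B=1$, $\gamma=\delta_0=1/2$, and two programs less than $\varepsilon$ apart: $\theta_0$ with reward $0$, and another with reward $1$. Let the optimizer always propose the second. Then (2) holds, but every proposal is discarded and $S_n=n$.

**The bound counts selections.** The original theorem speaks of selections, but displays the sum of $T_\theta(n)$ over stored suboptimal programs. If the evaluation on admission is included, this sum is at most $S_n+N_\varepsilon$. It therefore also satisfies (4), with $C=13$, whenever $64\sigma^2\log n\ge\gamma^2$.

In general the extra term cannot be absorbed. Take $B=1$, $\gamma=\delta_0=1/2$ and $\sigma=0$. Let $\theta_0$ have reward $1$, and add $n$ programs of reward $0$, with all pairwise distances above $\varepsilon$. From $\theta_0$ the optimizer proposes one of those $n$ programs uniformly at random, and from any other program it proposes $\theta_0$. Both (2) and Assumption 1 hold, and $S_n=0$. Yet the expected number of suboptimal programs admitted is $n(1-(1-1/n)^n)\ge n/2$.

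Our argument also shows what happens when the filter does discard improvements.

**Proposition 2.** *Assume (2) in place of Assumption 1.*

*(a) Inequality (3) holds with the extra term $\mathbb E[D_n]/\delta_0$, where $D_n$ counts the iterations that discard a proposal better than every stored program.*

*(b) Suppose programs within distance $\varepsilon$ of each other have rewards differing by at most $\eta<\gamma$. Then (3) holds with $\gamma-\eta$ in place of $\gamma$ on its right-hand side.*

## 5 Related Work

**Generative Optimization.** The closest work is Ren et al. (2026), to whom the algorithm, the bound (4) and the sample threshold $64\sigma^2\log n/\gamma^2$ are due. Their Theorem 2 already uses the monotonicity of the best reward to bound a hitting time without noise. We show that the same quantity controls the noisy process, although it is then unobserved. Fackeldey and Schütte (2026) analyze a different, elitist generative algorithm by fitness levels, and handle noise by repeating evaluations to certify progress.

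**Optimism in Bandits.** Our comparison of confidence bounds is the classical one of Auer et al. (2002), organized around a single good event as in Slivkins (2019). Comparing with the best currently available arm comes from sleeping bandits (Kleinberg et al., 2010). Drawing scores in advance, and adding a fixed slack so that tail probabilities sum geometrically, are standard devices (Lattimore and Szepesvári, 2020, Chapters 4 and 8).

**Drift Analysis.** The telescoping step is the additive drift argument of He and Yao (2001), surveyed by Lengler (2017). Here it counts iterations of a given kind rather than bounding a hitting time. None of these tools is new. Our contribution is to combine them so that the band-by-band analysis becomes unnecessary.

## 6 Conclusion

The convergence of POLCA follows from one observation: a well-sampled program selected by UCB is close to the best in memory, so improving it improves the best. This gives a shorter proof, and an optimizer cost that does not grow with the horizon.

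**Limitations.** Like the original theorem, ours concerns UCB selection with known $\sigma$ and $n$, and one proposal per iteration. It does not cover the empirical-mean priority used in the experiments of Ren et al.

## Appendix A. Full Proofs for Section 4

### A.1 Notation and a Concentration Lemma

Put $u=64\sigma^2\log n/\gamma^2$, so that $w_s\le\gamma/4$ for $s>u$. Let $s_t=T_{\theta_t}(t-1)\ge1$ be the number of scores that $\theta_t$ has when it is selected.

When a program is stored, draw its whole infinite sequence of evaluations, and reveal them one at a time as needed. This leaves the law of the run unchanged and defines $\widehat\mu_{\theta,s}$ for every $s\ge1$. The history $\mathcal H_t$ contains only revealed evaluations. Define
$$G=\big\{\,|\widehat\mu_{\theta,s}-\mu(\theta)|\le w_s+\gamma/8\ \text{ for all }\theta\in\Theta_n\text{ and }s\ge1\,\big\}.$$

**Lemma 1.** $\ \mathbb P(G^c)\le 256\,\sigma^2N_\varepsilon/(\gamma^2n^2)$.

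### A.2 Proof of Lemma 1

If $\sigma=0$, then $G$ holds almost surely. Otherwise fix $i\le N_\varepsilon$, and condition on the run up to the moment the $i$-th program $\theta$ is stored, if there is one. Its scores are then i.i.d., so the Chernoff bound gives $\mathbb P(|\widehat\mu_{\theta,s}-\mu(\theta)|>x)\le2e^{-sx^2/(2\sigma^2)}$ for $x>0$. Hence this program violates $G$ with probability at most
$$\sum_{s\ge1}2\exp\Big(-\frac{s(w_s+\gamma/8)^2}{2\sigma^2}\Big)\le\frac2{n^2}\sum_{s\ge1}e^{-s\gamma^2/(128\sigma^2)}\le\frac{256\sigma^2}{\gamma^2n^2}.$$
Here we used $(a+b)^2\ge a^2+b^2$ for $a,b\ge0$, and $\sum_{s\ge1}e^{-cs}\le1/c$ for $c>0$. Summing over $i$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $A_t$ be the event that the selected program is suboptimal but close to the best in memory:
$$A_t=\{M_{t-1}-3\gamma/4\le\mu(\theta_t)\le B-\gamma\}.$$
Suppose $G$ holds and $s_t>u$. The priority of $\theta_t$ is at least that of the best stored program, so
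$$M_{t-1}-\frac\gamma8\le\mathrm{UCB}_{\theta_t}(t-1)\le\mu(\theta_t)+2w_{s_t}+\frac\gamma8\le\mu(\theta_t)+\frac{5\gamma}8 .$$
If $\theta_t$ is also suboptimal, then $A_t$ holds. On every run, therefore,
$$S_n\le\sum_{t=1}^n\mathbf 1_{A_t}+\sum_{t=1}^n\mathbf 1\{s_t\le u\}+n\,\mathbf 1_{G^c}.\tag{5}$$

The event $A_t$ is determined by $\mathcal H_t$, and on it $\mu(\theta_t)+\gamma\ge M_{t-1}+\gamma/4$. Since $M_t$ never decreases, Assumption 1 gives
$$\frac{\gamma\delta_0}4\sum_{t=1}^n\mathbb P(A_t)\le\sum_{t=1}^n\mathbb E[M_t-M_{t-1}]\le B.\tag{6}$$

Each selection adds a score, so the pairs $(\theta_t,s_t)$ are distinct. The second sum in (5) is thus at most $N_\varepsilon u$. Taking expectations in (5), and using (6) and Lemma 1, we get
$$\mathbb E[S_n]\le\frac{4B}{\gamma\delta_0}+N_\varepsilon u+\frac{256\sigma^2N_\varepsilon}{\gamma^2n},$$
which is (3).

If $\sigma=0$, then $\mu(\theta_t)=M_{t-1}$. Every suboptimal selection then lies in $A_t$, and (6) holds with $\gamma$ in place of $\gamma/4$. This gives $\mathbb E[S_n]\le B/(\gamma\delta_0)$. ∎

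### A.4 The Constant in (4)

Let $\log n\ge9$. If $\gamma>B$, then $S_n=0$, and if $N_\varepsilon u\ge n$, then $S_n\le N_\varepsilon u$. In both cases (4) holds with $C=1$. Otherwise,
$$\frac{256\sigma^2N_\varepsilon}{\gamma^2n}=\frac{4N_\varepsilon u}{n\log n}<\frac12\le\frac{B}{2\gamma\delta_0}.$$
Then (3) gives $\mathbb E[S_n]\le 9B/(2\gamma\delta_0)+N_\varepsilon u$, and again (4) holds with $C=1$.

### A.5 Proof of Proposition 2

(a) Assumption 1 entered the proof of (3) only through (6). On $A_t$, a proposal with $\mu(\theta'_t)>\mu(\theta_t)+\gamma$ has reward above $M_{t-1}+\gamma/4$. Either it is discarded and counted by $D_n$, or it is stored and $M_t-M_{t-1}>\gamma/4$. The second case occurs at most $4B/\gamma$ times. By (2),
$$\delta_0\sum_{t=1}^n\mathbb P(A_t)\le \frac{4B}{\gamma}+\mathbb E[D_n].$$
Use this in place of (6).

(b) Every proposal is either stored or lies within $\varepsilon$ of a stored program, so $M_t\ge\mu(\theta'_t)-\eta$. By (2), whenever $\theta_t$ is suboptimal,
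$$\mathbb P[M_t\ge\mu(\theta_t)+\gamma-\eta\mid\mathcal H_t]\ge\delta_0.$$
Appendices A.1–A.3 now apply with $\gamma-\eta$ in place of $\gamma$ everywhere except in the threshold $B-\gamma$, which only specifies the iterations being counted. ∎
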